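\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\spanv}[1]{\mathrm{sp}(#1)}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\st}{st}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Value Iteration with Ties and Multiple Chains:\\ Nearly Tight Rates in the Discounted and Average-Reward Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value Iteration (VI) contracts faster than the discount factor, and remains geometric without discounting, when the optimal policy is unique, unichain and aperiodic. We remove the uniqueness and unichain hypotheses, keep only an aperiodicity condition that is necessary for convergence, and determine the worst-case rate almost exactly. Let $n$ be the number of states and let $\tau$ be the largest mixing time of a deterministic policy, defined so that it is finite in every MDP. We show that \emph{(i)} after an explicit burn-in, the normalized error of VI is bounded by a quantity that halves every $\mathcal O(n\tau\log^2 n+n^3)$ iterations, whatever the rewards and the discount factor $\gamma\in(0,1]$, and \emph{(ii)} some MDPs need $\Omega(n\tau)$ iterations per halving. Reward gaps enter only the burn-in.
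\end{abstract}

\section{Introduction}\label{sec:intro}

The classical guarantee for Value Iteration (VI) in a Markov Decision Process (MDP) is convergence at the rate of the discount factor $\gamma$, and it says nothing at $\gamma=1$. \citet{msb} obtained a bound that covers all $\gamma\in(0,1]$. If the optimal policy is unique, unichain and aperiodic, then $n^2$ iterations multiply the span of the error by at most $\gamma^{n^2}\iota$ with $\iota<1$. Their proof gives, up to an arbitrarily small loss,
\begin{equation}\label{eq:old}
\iota=1-|\mathcal S_R|\,(\delta' p)^{n^2}.
\end{equation}
Here $\mathcal S_R$ and $p$ are the recurrent class and the smallest positive transition probability of the optimal policy, and $\delta'$ is the ratio of the advantage gap to the initial error, capped at $1$. They leave the multichain case open.

A small example shows that something new happens once the optimal policy is not unique. Place $n-1$ states on a directed ring, and add a waiting room that can be entered, by choice, from one ring state. The agent leaves the room with a small probability $\alpha$ per step and lands on a uniformly random ring state. All rewards are zero. There are two policies, both optimal, and each is close to its limiting behavior after about $1/\alpha$ steps. Yet VI, started from the indicator of a ring state, needs about $n/\alpha$ iterations to halve its error. The finite-horizon optimal agent keeps returning to the room until it lands in the right phase, which no stationary policy can do. Appendix~\ref{app:example} gives the details.

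VI can therefore be $n$ times slower than the mixing of the slowest policy. We prove that this is essentially the worst that can happen, with any number of optimal policies and recurrent classes.

\paragraph{Contributions.} Let $D$ be the span of the initial error and $\tau$ the largest mixing time of a policy (Section~\ref{sec:norm}), and let $T=\mathcal O(n\tau\log^2(2n)+n^3)$.
\begin{itemize}
\item For every $\gamma\in(0,1]$ and every finite MDP in which normalized VI converges from all initial vectors, it is within $\epsilon<D$ of its limit after
\[
t_0+\mathcal O(D/\eta)+T\lceil\log_2(D/\epsilon)\rceil
\]
iterations (Theorem~\ref{thm:main}). Here $\eta$ is a gain gap, and $t_0$ is an explicit time that vanishes when $\gamma=1$ and the optimal gain is constant.
\item We characterize the MDPs in which the span of the error contracts faster than $\gamma$. In all of them, $T$ iterations multiply it by at most $\gamma^T(1-\delta'/2)$ (Theorem~\ref{thm:span}).
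\item The value of $T$ is optimal up to a factor $\mathcal O(\log^2 n)$ when $\tau\ge n^2$, and neither burn-in term can be dropped (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Previous Work.} For a unique ergodic optimal policy, \citet{mw} bound the asymptotic rate by $\gamma$ times the modulus of the subdominant eigenvalue of that policy. \citet{mop} give a finite-time bound in the irreducible case, which \citet{msb} extend to a unichain optimal policy. \citet{lee26} allows ties and bounds the discounted rate by a joint spectral radius. That radius equals $\gamma$ as soon as one policy in the family is periodic or multichain.

For general undiscounted MDPs, \citet{sf77} characterize when VI converges, and \citet{sf79} prove that convergence is then geometric. \citet{ag} develop the structure theory through critical classes. Thus the fact of geometric convergence is classical, and our contribution is the rate. To our knowledge, no bound on it that is polynomial in $n$ and the mixing times was available in this generality. The finite-time multichain bounds of \citet{lr} and \citet{zc25} are sublinear and concern modified iterations. \citet{zc26} obtain geometric bounds for two modified iterations in weakly communicating MDPs; we compare with them in Section~\ref{sec:discussion}.

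Our proof borrows three tools. The normalization is the one used by \citet{msb}, adapted to nonconstant gain. The least superharmonic majorant comes from optimal stopping. The parameter $\eta$, and the device of adjusting the length of a path with critical cycles, are stochastic versions of ideas from max-plus transience bounds \citep{cfn,mns}.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\paragraph{MDP Model.} The state set $\mathcal S$ has $n$ elements. Each of the finitely many state--action pairs (\textbf{SAPs}) $z$ has a state $\st(z)$, a reward $r^z$ and a row vector $p^z$ of transition probabilities. A \textbf{policy} $\pi$ picks one SAP at each state and has transition matrix $P^\pi$. We write $\mu_K$ for the stationary distribution of a recurrent class $K$ of a given policy, and $\spanv{x}=\max x-\min x$. VI is the recursion
\[
V_{t+1}(s)=\max_{\st(z)=s}\{r^z+\gamma p^zV_t\},
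\]
and $\pi_t$ denotes any policy that attains these maxima.

\paragraph{Discounted MDP.} For $\gamma<1$, let $V^*$ be the optimal value vector. For $\st(z)=s$, put
\[
a(z)=V^*(s)-r^z-\gamma p^zV^*\ge0 .
\]
A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$.

\paragraph{Average-reward MDP.} For $\gamma=1$, let $\rho\in\mathbb R^n$ be the optimal gain. For a vector $h$ and $\st(z)=s$, put
\[
a(z)=\rho(s)+h(s)-r^z-p^zh,\qquad b(z)=\rho(s)-p^z\rho .
\]
The multichain optimality equations have a solution \citep[Section~9.1]{put}. That is, $b\ge0$, and for some $h$ the minimum of $a(z)$ over the SAPs at $s$ with $b(z)=0$ is zero for every $s$. Adding a large multiple of $\rho$ to $h$ ensures that $a(z)>0$ whenever $b(z)>0$. We fix any such $h$. A policy is $\epsilon$-optimal if its gain satisfies $\rho^\pi\ge\rho-\epsilon$, and optimal if $\rho^\pi=\rho$.

In both cases, $\delta$ is the smallest positive value of $a$. A minimum over an empty set is $\infty$.

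\paragraph{Mixing Time.} For a stochastic matrix $P$, let $P^\infty$ be the Ces\`aro limit of its powers and let $\Pi=\lim_jP^{j\cdot n!}$. The powers $P^t$ approach the periodic sequence $\Pi P^t$. Define
\[
\tau(P)=\min\Bigl\{t\ge1:\ \max_s\|P^t(s,\cdot)-\Pi P^t(s,\cdot)\|_{\rm TV}\le\tfrac14\Bigr\}.
\]
This is the usual mixing time if $P$ is unichain and aperiodic, and it is finite for every $P$.

\section{Unified Normalization and Critical Classes}\label{sec:norm}

\paragraph{Normalized Iterates.} Define
\[
\begin{array}{lll}
x_t=\gamma^{-t}(V_t-V^*),& c_t(z)=\gamma^{-t-1}a(z)&\text{if }\gamma<1,\\[2pt]
x_t=V_t-t\rho-h,& c_t(z)=a(z)+t\,b(z)&\text{if }\gamma=1,
\end{array}
\]
and let $D=\spanv{x_0}$. Substitution turns VI, under either criterion, into
\begin{equation}\label{eq:rec}
x_{t+1}(s)=\max_{\st(z)=s}\{-c_t(z)+p^zx_t\},
\end{equation}
with the same maximizers. Call $z$ \textbf{free} if $a(z)=0$, so that $c_t(z)=0$ for all $t$. Call it \textbf{persistent} if $c_t(z)$ does not depend on $t$, so that $c_t(z)=a(z)$. Costs are nonnegative and each state has a free SAP. Hence $\min x_0\le x_t\le\max x_0$.

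The cost of a non-persistent SAP increases to infinity. Let $t_0$ be the first $t\ge0$ at which all such costs exceed $D$. From time $t_0$ on, only persistent SAPs attain the maximum in \eqref{eq:rec}. If $b_{\min}$ is the smallest positive value of $b$, then
\[
t_0\le\Bigl\lceil\frac{\log^+(D/\delta)}{\log(1/\gamma)}\Bigr\rceil\quad(\gamma<1),
\qquad t_0\le \frac{D}{b_{\min}}+1\quad(\gamma=1).
\]
If $\gamma=1$ and $\rho$ is constant, as in every weakly communicating MDP, then $t_0=0$.

\paragraph{Cost Models.} A \textbf{cost model} is a set of SAPs with costs $c(z)\ge0$ that contains a zero-cost SAP at every state. Its operator is
\[
(\B x)(s)=\max_{\st(z)=s}\{-c(z)+p^zx\}.
\]
This operator is monotone, commutes with adding constants, and fixes $0$. It is therefore nonexpansive in the span seminorm.

The graph of a set $E$ of SAPs has an edge $\st(z)\to s'$ whenever $z\in E$ and $p^z_{s'}>0$. A nonempty $E$ is an \textbf{end component} if all these edges end in $\st(E)$ and the graph is strongly connected. The union of two end components that share a state is an end component.

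\begin{definition}\label{def:crit}
The \textbf{critical classes} of a cost model are its maximal end components of zero-cost SAPs. Their states and SAPs are called critical. The \textbf{gain gap} $\eta$ is the smallest mean cost $\sum_s\mu_K(s)c(\pi(s))$ of a recurrent class $K$, of any policy $\pi$ of the model, that contains no critical state. The \textbf{mixing time} $\tau$ is the largest $\tau(P^\pi)$ over the policies of the model.
\end{definition}

Critical classes have disjoint state sets, and we use one letter for a class and its state set. A recurrent class of mean cost zero lies in a critical class, so $\eta>0$.

The critical classes, $\eta$ and $\tau$ \emph{of an MDP} are those of its persistent SAPs with cost $a$. For $\gamma<1$, persistent SAPs are free and $\eta=\infty$. For $\gamma=1$, the mean cost of $K$ is the amount by which its gain falls short of the optimal gain. We write $\tau^*\le\tau$ for the largest mixing time of an optimal policy.

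\paragraph{Fixed Points.} With several critical classes, the limit of VI depends on $V_0$ by more than a constant. The next two lemmas provide candidates for this limit and allow us to normalize again at each of them. They are proved in Appendix~\ref{app:sec3}.

\begin{lemma}\label{lem:renorm}
If $\B w\le w$, then $w$ has a constant value $w_C$ on each critical class $C$. If $\B w=w$, then
\[
c^w(z)=c(z)+w(\st(z))-p^zw
\]
defines a cost model with operator $y\mapsto\B(y+w)-w$ and with the same critical classes, $\eta$ and $\tau$. If there is only one critical class, every fixed point of $\B$ is constant.
\end{lemma}

\begin{lemma}\label{lem:env}
Given a number $\ell_C\in[0,1]$ for each critical class, there is a least vector $w$ with $\B w\le w$ and $w_C\ge\ell_C$ for all $C$. This \textbf{envelope} is a fixed point of $\B$, lies in $[0,1]^n$, and is nondecreasing in $(\ell_C)$. Moreover, some policy uses only SAPs with $c^w=0$ and has all its recurrent states in critical classes $C$ with $w_C=\ell_C$.
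\end{lemma}

\section{Main Result}\label{sec:main}

We use a single assumption, which Theorem~\ref{thm:span} shows to be necessary.

\begin{assumption}\label{ass:aper}
The graph of every critical class is aperiodic.
\end{assumption}

The constants below are explicit but not optimized:
\begin{equation}\label{eq:const}
\theta=\frac1{5600n},\quad m=\tau\Bigl\lceil\log_2\frac n\theta\Bigr\rceil,\quad
J=(1+\lfloor\log_2n\rfloor)m+2n^2+80(2\tau+n),\quad T=10^6nJ .
\end{equation}
Thus $T=\mathcal O(n\tau\log^2(2n)+n^3)$. Let $T^*\le T$ be the same expression with $\tau^*$ in place of $\tau$.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$ and let Assumption~\ref{ass:aper} hold. For every $V_0$, the iterates $x_t$ have a limit $x_\infty$, and for every integer $k\ge0$,
\[
\|x_t-x_\infty\|_\infty\le2^{-k}D\qquad\text{whenever}\qquad t\ge t_0+\frac{640D}{\eta}+kT .
\]
Moreover, $\limsup_t\|x_t-x_\infty\|_\infty^{1/t}\le2^{-1/T^*}$.
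\end{theorem}

In the original variables, $V_t=t\rho+h+x_\infty+\mathcal O(2^{-t/T})$ for $\gamma=1$, and $V_t=V^*+\gamma^tx_\infty+\mathcal O(\gamma^t2^{-t/T})$ for $\gamma<1$. Bounding $\tau$ by the largest mixing time of all policies gives a rate that depends on the transition probabilities alone.

\begin{proof}[Proof outline]
The complete proof is in Appendix~\ref{app:sec4}. Its core is that an iterate of span $d$ comes within $d/2$ of some fixed point in $T+\mathcal O(d/\eta)$ iterations.

\textbf{Step 1:} The minimum of $x_t$ on each critical class is nondecreasing. The envelopes $w_t$ of these minima are nondecreasing fixed points, and they nearly bound later iterates from below.

\textbf{Step 2:} Along an optimal finite-horizon trajectory, the expectation of $x_t-w_t$ is monotone. Hence there is a time window in which the trajectory pays little and sees little growth of the envelope.

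\textbf{Step 3:} Let $U$ be the set of states where the envelope grows little although the time average of $x_t-w_t$ is well above $\theta$. A cheap stationary policy gives little weight to $U$. Otherwise a critical class could reach $U$ at any prescribed time and raise its minimum.

\textbf{Step 4:} An auxiliary MDP transfers this bound to the nonstationary trajectory. The other states with little growth contribute $\mathcal O(\theta)$ each. Summing over them forces $\theta\asymp1/n$, which is the source of the factor $n$ in $T$.
\end{proof}

The next theorem identifies exactly when a span contraction of the kind proved by \citet{msb} holds. Put $v_t=\gamma^tx_t$, which is the error $V_t-V^*$ or $V_t-t\rho-h$, and put $\delta'=\min\{1,\delta/D\}$.

\begin{theorem}\label{thm:span}
Let $\gamma\in(0,1]$. If there is exactly one critical class and it is aperiodic, then
\[
\spanv{v_{T^*}}\le\gamma^{T^*}(1-\delta'/2)\,\spanv{v_0}.
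\]
In every other MDP, some $V_0$ gives $\inf_t\gamma^{-t}\spanv{v_t}>0$. If Assumption~\ref{ass:aper} fails, then $x_t$ does not converge for some $V_0$.
\end{theorem}

Each of the three terms in Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:lower}
There are MDPs that satisfy Assumption~\ref{ass:aper}, and initial vectors, with the following properties.
\begin{enumerate}
\item[(a)] For any $\gamma\in(0,1]$, $n\ge3$ and $0<\alpha\le1/(8n)$: $D=1$, $t_0=0$, $\eta=\infty$, $\tau=\tau^*\in[1/\alpha,2/\alpha]$, and
\[
\|x_t-x_\infty\|_\infty\ge\Bigl(1-\frac{2}{(n-1)\tau}\Bigr)^t\quad\text{for all }t.
\]
\item[(b)] For $\gamma=1$ and any $D,\eta>0$: $n=2$, $\tau=1$, $t_0=0$, and $\|x_t-x_\infty\|_\infty=(D-\eta t)^+$.
\item[(c)] For any $\gamma\in(0,1]$ and $D,\delta>0$: $n=3$, $\tau=1$, $\eta=\infty$, and for $t\ge1$ the error $\|x_t-x_\infty\|_\infty$ equals $(D-\gamma^{-t}\delta)^+$ if $\gamma<1$, and $(D-t\,b_{\min})^+$ with $b_{\min}=\delta$ if $\gamma=1$.
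\end{enumerate}
\end{theorem}

We finish with the iteration complexity of finding a good policy. For $\gamma<1$, the policy $\pi_t$ is optimal for $t\ge t_0$, but $t_0$ can be of order $1/(1-\gamma)$. With one critical class, this dependence becomes logarithmic. Let $\hat\eta$ and $\hat T$ be the values of $\eta$ and $T$ for the cost model of \emph{all} SAPs with cost $a$.

\begin{corollary}\label{cor:disc}
If $\gamma<1$ and there is exactly one critical class, which is aperiodic, then $\pi_t$ is $\epsilon$-optimal for all $t$ beyond
\[
\mathcal O\left(1+\frac D{\hat\eta}+\frac{\log\bigl(2+\frac{D}{\epsilon(1-\gamma)}\bigr)}{\log(1/\gamma)+1/\hat T}\right).
\]
\end{corollary}

\begin{corollary}\label{cor:avg}
If $\gamma=1$ and Assumption~\ref{ass:aper} holds, then $\pi_t$ is $\epsilon$-optimal for all
\[
t\ge t_0+\frac{640D}\eta+T\bigl\lceil\log_2^+(2D/\epsilon)\bigr\rceil .
\]
\end{corollary}

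\section{Discussion and Conclusion}\label{sec:discussion}

\paragraph{Discussion. Comparison with \citet{msb}.} In their setting, the free SAPs form one unichain aperiodic policy. This is a special case of Theorem~\ref{thm:span}. Inequality \eqref{eq:scale} in its proof, applied with their block length $n^2$, replaces \eqref{eq:old} by $1-\delta'|\mathcal S_R|p^{n^2}$. Theorem~\ref{thm:main} and Corollary~\ref{cor:disc} go further and remove the gap from the rate, leaving gaps only in additive terms. The former also covers the multichain case.

\paragraph{Comparison with \citet{zc26}.} For weakly communicating MDPs, these authors show that relaxed VI and a restarted Halpern iteration halve the Bellman residual in $\mathcal O(\kappa^2)$ and $\mathcal O(\kappa)$ iterations, where $\kappa$ is a Bellman condition number. When $\kappa$ is small, as in uniformly mixing MDPs, their Halpern bound is better than our bound for unmodified VI. Outside the unichain case, $\kappa$ can grow without bound as a gain gap shrinks while the transitions stay fixed. Our $T$ stays bounded in that limit, and we need no communication assumption.

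\paragraph{Discussion on Assumption~\ref{ass:aper} and the periodic case.} The assumption concerns all critical SAPs of a class together, so it can hold when every policy is periodic. For $\gamma=1$ it holds in any MDP after the usual lazy transformation, which preserves gains.

Without it, no bound polynomial in $n$ and $\tau$ holds even for convergence to a periodic orbit. Take zero rewards and $k$ disjoint deterministic cycles whose lengths $q_1,\dots,q_k$ are the first $k$ primes. Add a state $o$ that can either stay or jump to position $0$ of a uniformly random cycle. Let $x_0$ be the indicator of the positions $q_i-1$. Then $\tau=1$, $t_0=0$, $\eta=\infty$, and
\[
x_t(o)=\max_{1\le j\le t}\tfrac1k\,|\{i:q_i\text{ divides }j\}| .
\]
This stays at least $1/k$ below its limit until $t=\prod_iq_i$, which is superpolynomial in $n=1+\sum_iq_i$.

\paragraph{Conclusion.} In every MDP where normalized VI converges from all initial vectors, its time scale after a burn-in is $\mathcal O(n\tau\log^2 n+n^3)$, and it can be $\Omega(n\tau)$. We have not determined whether the logarithms and the term $n^3$ are necessary.

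\appendix

\section{Details of the MDP Examples}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(a) Ring and waiting room.} Let $q=n-1$ and $\mathcal S=\mathbb Z_q\cup\{o\}$. Each $i\in\mathbb Z_q$ has a SAP to $i+1$, and state $0$ has a second SAP to $o$. The only SAP at $o$ stays with probability $1-\alpha$ and otherwise moves to a uniform element of $\mathbb Z_q$. Rewards are zero, and we take $h=0$. All SAPs are free and form one aperiodic critical class.

For the policy that stays on the ring, the distance in the definition of $\tau(P)$ is $(1-\alpha)^t$, so its mixing time lies in $[1/\alpha,2/\alpha]$. The other policy is irreducible and aperiodic, and it reaches $o$ from any state within $q$ steps. To be outside $o$ at a time $t\ge q$, it must have left $o$ in the last $q$ steps. This has probability at most $q\alpha\le1/8$, so its mixing time is at most $q$. Hence $\tau\in[1/\alpha,2/\alpha]$.

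Let $x_0$ be the indicator of state $0$ and let $g_t=1-(1-\alpha/q)^t$. We claim that $x_t$ equals $1$ at the ring state $-t$ and is at most $g_t$ elsewhere. For the induction step, the state $-(t+1)$ can move to $-t$, the other ring states cannot, and
\[
x_{t+1}(o)\le(1-\alpha/q)g_t+\alpha/q=g_{t+1}.
\]
The limit $x_\infty$ exists by Theorem~\ref{thm:main} and is constant by Lemma~\ref{lem:renorm}, so it equals $1$. The error is therefore at least $(1-\alpha/q)^t$, and $\alpha\le2/\tau$.

\textbf{(b)} State $s_1$ is absorbing with reward $1$. State $s_2$ can move to $s_1$ with reward $1$ or stay with reward $1-\eta$. With $h=0$ and $x_0=(0,D)$, we get $x_t=(0,(D-\eta t)^+)$.

\textbf{(c)} States $s_1$ and $s_2$ are absorbing. State $s_3$ has a SAP to $s_1$ and a SAP $z$ to $s_2$. All rewards equal $1$, with one exception. If $\gamma<1$, then $r^z=1-\delta$. If $\gamma=1$, then $s_2$ has reward $1-\delta$, and we take $h=(0,-\delta,0)$, so that $a(z)=b(z)=\delta$. In both cases $z$ is the only SAP that is not free. From $x_0=(0,D,0)$ we get $x_t=(0,D,(D-c_{t-1}(z))^+)$ for $t\ge1$.
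\end{proof}

\section{Proofs for Section~\ref{sec:norm}}\label{app:sec3}

\begin{proof}[Proof of Lemma~\ref{lem:renorm}]
If $\B w\le w$, then $p^zw\le w(\st(z))$ for each critical SAP $z$. The set of minimizers of $w$ in a critical class $C$ is thus closed in the graph of $C$, so it equals $C$.

Let $\B w=w$. Then $c^w\ge0$, with equality for some SAP at each state, and the formula for the operator is immediate. Since $w$ is constant on critical classes, the critical SAPs of $c$ have $c^w=0$. The vector $-w$ is a fixed point of the new operator and transforms $c^w$ back into $c$, so the critical SAPs of $c^w$ have $c=0$. By maximality, the critical classes coincide. Mean costs of recurrent classes are unchanged because $\mu_K(w-P^\pi w)=0$, and transitions are unchanged. So $\eta$ and $\tau$ are preserved.

Suppose that $C$ is the only critical class. A policy with $c=0$ satisfies $w\ge Pw$, and a policy with $c^w=0$ satisfies $w\le Pw$. Both have all their recurrent states in $C$, so $P^\infty w=w_C\one$ for both. Hence $w=w_C\one$.
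\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Let $\mathcal W$ be the set of vectors that satisfy the two conditions. It contains $\one$. If $P$ is the matrix of a zero-cost policy, then each $u\in\mathcal W$ has $u\ge P^\infty u\ge0$, because the recurrent states of $P$ are critical. By monotonicity of $\B$, the coordinatewise infimum $w$ of $\mathcal W$ belongs to $\mathcal W$. It lies in $[0,1]^n$ and is nondecreasing in $(\ell_C)$. We have $\B(\B w)\le\B w$, and $\B w\ge w$ at critical states. Thus $\B w\in\mathcal W$, and minimality gives $\B w=w$.

Call $z$ tight if $c^w(z)=0$. Let $Y$ be the union of the classes with $w_C=\ell_C$, and let $X$ be the set of states with no path to $Y$ in the graph of tight SAPs. Tight SAPs at states of $X$ have all their successors in $X$, and $X\cap Y=\emptyset$. Therefore $w-\epsilon\one_X\in\mathcal W$ for small $\epsilon>0$, which forces $X=\emptyset$. Choose critical SAPs on $Y$, and elsewhere choose a tight SAP with a successor closer to $Y$. Under this policy, $Y$ is closed and reachable from every state, so it contains all recurrent states.
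\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:sec4}

Lemmas~\ref{lem:chain}--\ref{lem:half} concern a fixed cost model with aperiodic critical classes. In them, $\tau$ may be any integer upper bound on the mixing time, and the constants are given by \eqref{eq:const}.

\begin{lemma}\label{lem:chain}
Let $P$ be the matrix of a policy and let $s$ be a state.
\begin{enumerate}
\item[(a)] $\|P^t(s,\cdot)-\Pi P^t(s,\cdot)\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}$ for all $t\ge0$. In particular, the chain is in a transient state at time $t$ with probability at most $2^{-\lfloor t/\tau\rfloor}$, and its expected time in transient states is at most $2\tau$.
\item[(b)] $\bigl|\sum_{i<N}P^i(s,U)-NP^\infty(s,U)\bigr|\le2\tau+n$ for all $U\subseteq\mathcal S$ and $N\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Pi$ is idempotent and commutes with $P$. So $A_t=P^t-\Pi P^t$ satisfies $A_{t+t'}=A_tA_{t'}=P^tA_{t'}$. Since $\|A_\tau\|_\infty\le1/2$, the bound in (a) follows for $t\ge\tau$, and it is trivial for $t<\tau$. The rows of $\Pi P^t$ are supported on recurrent states, and $\sum_t2^{-\lfloor t/\tau\rfloor}=2\tau$.

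In (b), replacing $P^i$ by $\Pi P^i$ changes the sum by at most $2\tau$. The row $\Pi(s,\cdot)$ is a convex combination of distributions $\nu$, each of which is some $\mu_K$ conditioned on a cyclic subclass of $K$. The sequence $\nu P^i(U)$ lies in $[0,1]$ and has period at most $n$. Its first $N$ terms therefore sum to within $n$ of $N$ times its mean.
\end{proof}

The next lemma shows that the controller can mix inside a critical class even if every policy is periodic.

\begin{lemma}\label{lem:mix}
Each critical class $C$ carries a probability vector $\nu_C$ such that
\[
(\B^Jx)(s)\ge\nu_Cx-\theta\,\spanv{x}\qquad\text{for all }x\in\mathbb R^n,\ s\in C.
\]
\end{lemma}

\begin{proof}
Take a simple cycle in the graph of $C$. At its states, choose critical SAPs that realize its edges. At the other states of $C$, choose critical SAPs with a successor closer to the cycle. Extend the policy arbitrarily outside $C$. It keeps $C$ closed and has exactly one recurrent class in $C$, whose period divides the length of the cycle.

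Since $C$ is aperiodic, the periods obtained in this way have greatest common divisor $1$. Pick one such policy, with period $q_1$. For each prime divisor of $q_1$, pick another whose period is not divisible by that prime. Restricting to $C$, we obtain stochastic matrices $P_1,\dots,P_k$ with $k\le1+\lfloor\log_2n\rfloor\le n$, periods $q_i\le n$, and $\gcd(q_1,\dots,q_k)=1$. Let $\Pi_i$ be the corresponding limits.

Fix $r\in\{0,\dots,q_1-1\}$. For $i\ge2$, let $t_i$ initially be the least multiple of $q_i$ that is at least $m$. The numbers $q_2,\dots,q_k$ generate $\mathbb Z_{q_1}$, so every residue is a sum of fewer than $q_1$ of them, with repetitions. We can thus increase the $t_i$ by multiples of $q_i$, by at most $n^2$ in total, so that $t_1:=J-\sum_{i\ge2}t_i\equiv r\pmod{q_1}$. Then $t_1\ge J-(k-1)(m+n)-n^2\ge m$.

Critical SAPs cost nothing, so on $C$,
\[
\B^Jx\ \ge\ P_k^{t_k}\cdots P_2^{t_2}P_1^{t_1}x\ \ge\ \Pi_k\cdots\Pi_2\,\Pi_1P_1^rx-k2^{-m/\tau}\spanv{x}.
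\]
For the second inequality, replace each $P_i^{t_i}$ in turn by $\Pi_iP_i^{t_i}$, which depends only on $t_i$ modulo $q_i$. By Lemma~\ref{lem:chain}(a), each replacement changes the product by at most $2^{-m/\tau}\spanv{x}$. We have $k2^{-m/\tau}\le\theta$. Now average over $r$. The average of $\Pi_1P_1^r$ is $\one\nu_C$, where $\nu_C$ is the stationary distribution of $P_1$, and the other factors fix $\one$.
\end{proof}

The following lemma controls the time that any cheap trajectory spends in a set by means of one stationary policy.

\begin{lemma}\label{lem:occ}
For every $U\subseteq\mathcal S$ and $\xi>0$ there is a policy $\sigma$ with these properties.
\begin{enumerate}
\item[(a)] From any state, the expected cost of $\sigma$ before an integrable stopping time $N$ is at most $\xi(\E N+J)$. In particular, every recurrent class of $\sigma$ has mean cost at most $\xi$.
\item[(b)] Let $\mu^*$ be the largest $\mu_K(U)$ over the recurrent classes $K$ of $\sigma$. Consider $J$ consecutive steps under any time-dependent policy and any initial distribution, with expected total cost at most $\omega$. The expected number of these steps that start in $U$ is at most $\omega/\xi+2(J\mu^*+2\tau+n)$.
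\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=1-1/J$. Let $F$ solve the discounted Bellman equation
\[
F(s)=\max_{\st(z)=s}\{\one_U(s)-c(z)/\xi+\beta p^zF\},
\]
and let $\sigma$ attain the maxima. The rewards of this problem are at most $1$, and every state has a SAP with nonnegative reward, so $0\le F\le J$. For $z=\sigma(s)$ we get $c(z)/\xi\le1+p^zF-F(s)$. Optional stopping gives (a).

Dropping the costs, summing by parts and using Lemma~\ref{lem:chain}(b), we find
\[
F(s)\le\sum_{i\ge0}\beta^i(P^\sigma)^i(s,U)=(1-\beta)\sum_{N\ge1}\beta^{N-1}\sum_{i<N}(P^\sigma)^i(s,U)\le J\mu^*+2\tau+n .
\]
Every SAP $z$ at $s$ satisfies $\one_U(s)\le c(z)/\xi+F(s)-p^zF+(\max F)/J$. Take expectations and sum over the $J$ steps. The terms $F(s)-p^zF$ telescope, which leaves the bound $\omega/\xi+2\max F$.
\end{proof}

\begin{lemma}\label{lem:half}
If $d>0$ and $\spanv{x_0}\le d$, then there are a fixed point $w$ of $\B$ and a time $t\le T+320d/\eta$ such that $\spanv{\B^tx_0-w}\le d/2$.
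\end{lemma}

\begin{proof}
Dividing $x_0$, the costs and $\eta$ by $d$ and adding a constant to $x_0$, we may assume that $d=1$ and $x_t:=\B^tx_0\in[0,1]^n$. Set
\[
\xi=\min\{\theta/J,\ \eta/2\},\qquad\omega=\xi J/20,\qquad N=\lceil2/\omega\rceil,\qquad H=4JN .
\]

\textbf{Step 1: a lower bound.} Let $\ell_C(t)=\min_{s\in C}x_t(s)$. It is nondecreasing in $t$, since critical SAPs cost nothing and stay in $C$. Let $w_t$ be the envelope of $(\ell_C(t))_C$, so that $w_t$ is nondecreasing as well. Let $P$ be the matrix of the policy that Lemma~\ref{lem:env} provides for $w_t$. Then $x_{t+j}-w_t\ge P^j(x_t-w_t)$. The vector $x_t-w_t$ is nonnegative at the recurrent states of $P$ and at least $-1$ elsewhere. Lemma~\ref{lem:chain}(a) and $J\ge m$ give
\begin{equation}\label{eq:low}
x_{t+j}\ge w_t-\theta\qquad\text{for all }t\ge0,\ j\ge J .
\end{equation}

\textbf{Step 2: choice of a window.} Fix a state $s_0$. Index a trajectory by its remaining time: $X_H=s_0$, the SAP $Z_t$ attains the maximum in $(\B x_{t-1})(X_t)$, and $X_{t-1}$ is drawn from $p^{Z_t}$. For $0\le t,r\le H$, define
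\[
\varphi(t,r)=\E\,(x_t-w_r)(X_t)\in[-1,1].
\]
This function is nonincreasing in $r$. It is also nonincreasing in $t$, because
\[
\varphi(t-1,r)-\varphi(t,r)=\E\,c^{w_r}(Z_t)\ge0 .
\]
Split $[0,H]$ into $N$ intervals of length $4J$. One of them, which we write as $[t-J,t+3J]$, satisfies
\[
\varphi(t-J,t-J)-\varphi(t+3J,t+3J)\le2/N\le\omega .
\]
Thus $\varphi$ varies by at most $\omega$ on $[t-J,t+3J]^2$. Fix this $t$, and put $w=w_{t-J}$ and $\Delta=w_{t+3J}-w\ge0$. We obtain
\begin{equation}\label{eq:window}
\sum_{j=1}^J\E\,c^w(Z_{t+j})\le\omega,\qquad\E\,\Delta(X_{t+j})\le\omega\quad(1\le j\le J).
\end{equation}
In the rest of the proof, costs are measured by $c^w$. By Lemma~\ref{lem:renorm}, the vectors $x_i-w$ form an orbit of the operator of that model, and $\Delta$ is a fixed point of it.

\textbf{Step 3: cheap recurrent classes.} Define
\[
u=\frac1J\sum_{j=1}^J(x_{t+j}-w+\theta),\qquad U=\{s:\ u(s)>280\theta,\ \Delta(s)\le\theta\}.
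\]
Each summand of $u$ is nonnegative by \eqref{eq:low}. Let $\sigma$ be given by Lemma~\ref{lem:occ} for $c^w$, $U$ and $\xi$. We claim that every recurrent class $K$ of $\sigma$ satisfies
\begin{equation}\label{eq:claim}
\mu_K(U)\le3/80 .
\end{equation}
We may assume that there is a state $s\in K\cap U$. The mean cost of $K$ is at most $\xi<\eta$, so $K$ meets a critical class $C$.

First we travel from $s$ to $C$. Modify $\sigma$ by using critical SAPs on $C$. Then $C$ is closed and all states of $K\setminus C$ are transient. By Lemma~\ref{lem:chain}(a), the expected time to hit $C$ from $s$ is at most $2\tau$. The modification has no effect before this time, so by Lemma~\ref{lem:occ}(a) the expected cost until then is at most $\xi(2\tau+J)\le2\theta$. Since $\Delta(\st(z))\ge-c^w(z)+p^z\Delta$ for all $z$, optional stopping gives $\Delta(s)\ge\Delta_C-2\theta$. Hence
\[
\Delta_C\le3\theta .
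\]

Next we travel from $C$ to $K$. Modify the original $\sigma$ only on $C\setminus K$, using critical SAPs with a successor closer to $C\cap K$ in the graph of $C$. Let $Q$ be the resulting matrix. Started in $C$, this chain pays nothing until it enters $K$, which it does almost surely, and then it follows $\sigma$. So $\nu_CQ^\infty=\mu_K$, and the expected cost of the first $i<J$ steps is at most $\xi(i+J)\le2\theta$. For $1\le j\le J$ and $0\le i<J$, this cost bound and Lemma~\ref{lem:mix} yield
\begin{align*}
\nu_CQ^i(x_{t+j}-w)&\le\nu_C(x_{t+j+i}-w)+2\theta\\
&\le\ell_C(t+j+i+J)-w_C+3\theta\ \le\ \Delta_C+3\theta\ \le\ 6\theta .
\end{align*}
The third inequality uses $\ell_C(t+j+i+J)\le\ell_C(t+3J)\le(w_{t+3J})_C$. Averaging over $j$ gives $\nu_CQ^iu\le7\theta$, so $\nu_CQ^i(U)\le1/40$ by Markov's inequality. Averaging over $i$ and using Lemma~\ref{lem:chain}(b) gives $\mu_K(U)\le1/40+(2\tau+n)/J\le3/80$. This proves \eqref{eq:claim}.

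\textbf{Step 4: an upper bound.} By Lemma~\ref{lem:occ}(b), \eqref{eq:window} and \eqref{eq:claim},
\[
\frac1J\sum_{j=1}^J\Pr(X_{t+j}\in U)\le\frac{\omega}{\xi J}+2\Bigl(\frac3{80}+\frac1{80}\Bigr)=\frac3{20}.
\]
By \eqref{eq:window}, we also have $\Pr(\Delta(X_{t+j})>\theta)\le\omega/\theta\le1/20$. On these two events we use $x_{t+j}-w\le1$. Outside them, $X_{t+j}$ lies in $W=\{s:u(s)\le280\theta\}$, and \eqref{eq:low} gives
\[
(x_{t+j}-w)(X_{t+j})\le\sum_{s\in W}(x_{t+j}-w+\theta)(s).
\]
Therefore
\[
\frac1J\sum_{j=1}^J\varphi(t+j,t-J)\le\frac3{20}+\frac1{20}+\sum_{s\in W}u(s)\le\frac15+280n\theta=\frac14 .
\]
By monotonicity of $\varphi$, we get $(x_H-w_H)(s_0)=\varphi(H,H)\le1/4$. The state $s_0$ was arbitrary, so $x_H\le w_H+1/4$. Applying $\B^J$ and using \eqref{eq:low}, we conclude that
\[
-\theta\le x_{H+J}-w_H\le1/4 .
\]
Thus $\spanv{x_{H+J}-w_H}\le1/2$. Finally,
\[
H+J\le160/\xi+5J\le(896000\,n+5)J+320/\eta\le T+320/\eta .\qedhere
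\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $D=0$ is trivial. For $t\ge t_0$ we have $x_{t+1}=\B x_t$, where $\B$ is the operator of the persistent SAPs, and $\spanv{x_{t_0}}\le D$. Apply Lemma~\ref{lem:half} with $d=D,D/2,\dots,2^{1-k}D$. After each application, normalize at the fixed point just found, which preserves all parameters by Lemma~\ref{lem:renorm}. At some time not exceeding $t_0+kT+640D/\eta$, there is then a fixed point $w^{(k)}$ of $\B$ such that the entries of $x_t-w^{(k)}$ lie in an interval of length $2^{-k}D$. Since $\B$ is monotone and commutes with constants, they stay in that interval at all later times. Hence $(x_t)$ is Cauchy, and the stated bound follows.

The limit $w=x_\infty$ is a fixed point of $\B$. Eventually $\spanv{x_t-w}$ is below every positive value of $c^w$. From then on, $x_t-w$ is an orbit of the cost model formed by the persistent SAPs with $c^w=0$. That model has the same critical classes and infinite gain gap. Its policies are optimal. For $\gamma<1$ this holds because they consist of free SAPs. For $\gamma=1$, a policy $\pi$ of persistent SAPs has $P^\pi\rho=\rho$, so the definition of $a$ gives
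\begin{equation}\label{eq:gain}
\rho^\pi=\rho-(P^\pi)^\infty a^\pi,\qquad\text{where }a^\pi(s)=a(\pi(s)).
\end{equation}
If $c^w=0$ on $\pi$, then $a^\pi=P^\pi w-w$, and so $\rho^\pi=\rho$. The argument of the first paragraph thus applies to this model with $\tau^*$ in place of $\tau$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Let $\mathcal G$ be the operator of the free SAPs. Every other SAP has $c_t(z)\ge\delta$. Hence the recursion \eqref{eq:rec}, started from a vector $y$ with $\spanv{y}\le\delta$, produces $\mathcal G^ty$. Suppose that $\spanv{\mathcal G^Ny}\le\lambda\,\spanv{y}$ for all $y$. Compare the orbits of $x_0$ and $\delta'x_0$ under \eqref{eq:rec}. Each step is nonexpansive in span, so
\begin{equation}\label{eq:scale}
\spanv{x_N}\le\lambda\delta'D+(1-\delta')D=\bigl(1-\delta'(1-\lambda)\bigr)D .
\end{equation}
The cost model of free SAPs has infinite gain gap, and its policies are optimal. If it has one critical class, which is aperiodic, its fixed points are constant by Lemma~\ref{lem:renorm}. Lemma~\ref{lem:half} then allows $N=T^*$ and $\lambda=1/2$. This proves the first assertion.

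For the converse, let $d=\min\{1,\delta\}$. For a critical class $C$, let $f_C(s)$ be the largest probability of ever reaching $C$ from $s$ with free SAPs. As for any reachability problem in a finite MDP, it is attained by a stationary policy and satisfies $\mathcal Gf_C\le f_C$. In particular, it is constant on each critical class.

Suppose that $C\ne C'$ are critical classes. If $f_C=1$ on $C'$ and $f_{C'}=1$ on $C$, then the two classes and the SAPs used to travel between them form one end component of free SAPs. This contradicts maximality, so we may assume that $f_C<1$ on $C'$. With $x_0=d\one_C$, we have $x_t=d$ on $C$ and $x_t\le df_C$ everywhere. Hence $\spanv{x_t}$ stays bounded away from zero.

Suppose that $C$ is periodic. If a free SAP $z$ at a state of $C$ has $p^zf_C=1$, then $C$, $z$ and the SAPs used to return to $C$ form an end component, so $z$ is critical. Thus there is $\lambda\in[0,1)$ with $p^zf_C\le\lambda$ for all free noncritical SAPs at states of $C$. Let $x_0=d\one_{C_0}$ for a cyclic subclass $C_0$ of $C$, so that $x_t\le df_C$. By induction, $x_t=d$ on the subclass that leads to $C_0$ in $t$ steps, and $x_t\le\lambda d$ on the rest of $C$. Hence $\spanv{x_t}\ge(1-\lambda)d$, and $x_t$ does not converge.
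\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Let $\hat\B$ be the operator of all SAPs with cost $a$. Then $v_{t+1}=\hat\B(\gamma v_t)$ and $\spanv{v_{t+1}}\le\gamma\,\spanv{v_t}$. Suppose that $\spanv{v_t}\le d$, and let $N=\lfloor\hat T+320d/\hat\eta\rfloor$. Lemmas~\ref{lem:renorm} and~\ref{lem:half} give $\spanv{\hat\B^Nv_t}\le d/2$. Nonexpansiveness gives $\spanv{v_{t+N}-\hat\B^Nv_t}\le N(1-\gamma)d$.

If $N(1-\gamma)\le1/4$, it follows that $\spanv{v_{t+N}}\le3d/4$. Otherwise $\spanv{v_{t+N}}\le\gamma^Nd\le e^{-1/4}d$. Both bounds are at most $4d/5$. Iterating, $\spanv{v_t}\le(4/5)^kD$ for $t\ge1600D/\hat\eta+k\hat T$. We also have $\spanv{v_t}\le\gamma^tD$. The better of the two estimates gives $\spanv{v_t}\le\epsilon(1-\gamma)$ within the stated number of iterations.

Comparing a greedy SAP with a free one shows that $a^{\pi_t}\le\spanv{v_t}$. Hence $V^*-V^{\pi_t}=(I-\gamma P^{\pi_t})^{-1}a^{\pi_t}\le\epsilon$.
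\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Since $t\ge t_0$, the policy $\pi=\pi_t$ consists of persistent SAPs, and $x_{t+1}=-a^\pi+P^\pi x_t$. By \eqref{eq:gain},
\[
\rho-\rho^\pi=(P^\pi)^\infty a^\pi=(P^\pi)^\infty(x_t-x_{t+1}).
\]
By Theorem~\ref{thm:main}, both $x_t$ and $x_{t+1}$ are within $\epsilon/2$ of $x_\infty$, so this vector is at most $\epsilon$.
\end{proof}

\end{document}
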